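# An ellipsoidal approximation scheme for polynomial optimization with a fixed number of nonconvex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let a nonempty subset of $\mathbb{R}^n$ be defined by a fixed number $k$ of quadratic inequalities, one strictly convex and the others arbitrary. We reduce the maximization of $|p|$ over this set, for a polynomial $p$ of fixed degree $D$, to the same problem over a Euclidean ball. The reduction takes deterministic polynomial time and loses a factor depending only on $k$ and $D$. For $D\ge3$ it gives the relative approximation ratio $\Omega((\log n/n)^{(D-2)/2})$ for maximizing $p$, the order known for the ball. The proof rests on a dimension-free analogue of the Dikin ellipsoids for nonconvex quadratic constraints. The same tool shows that a fixed number of quadratic constraints, even with $2^{O(m)}$ auxiliary variables, cannot approximate the $m$-dimensional cube within a dilation factor $o(\sqrt m)$.

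**Keywords** Polynomial optimization · Nonconvex quadratic constraints · Ellipsoidal approximation · Approximation algorithm

**Mathematics Subject Classification** 90C23 · 90C26 · 90C59 · 14P10

## 1 Introduction

This paper concerns the problem

$$
(\mathrm P_k)\qquad \max_{x\in\mathbb R^n}\ p(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,k,
$$

where $p$ is a polynomial of degree at most $D$ and each $g_j$ has degree at most two. The positive integers $k$ and $D$ are fixed, while $n$ is part of the input. We denote the feasible set by $V$.

**Assumption 1** The set $V$ is nonempty, and $g_1$ has a positive definite Hessian.

The other constraints may be indefinite and inhomogeneous, and pairs of them may express equations. Thus $V$ can be disconnected and have empty interior.

Ellipsoidal approximation was developed for convex constraints. Xu, Li and Xia (2023) extended it to quadratic programs with $m$ convex and a few indefinite homogeneous constraints. They replace the convex constraints by a few ellipsoids and keep the indefinite ones unchanged. What remains is an instance of $(\mathrm P_k)$ with $D=2$, which can be solved globally. For $D\ge3$ that last step is unavailable, since maximizing a cubic over a ball is NP-hard (Nesterov 2003). To our knowledge, no polynomial-time, data-independent approximation ratio was known for $(\mathrm P_k)$ with $D\ge3$ and general indefinite constraints.

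We show that the nonconvex constraints themselves admit an ellipsoidal approximation. Under Assumption 1, the results are as follows.

1. The set $V$ is covered by families of ellipsoids whose number of parameters depends only on $k$. After an ellipsoid is shrunk by a factor $O(k^9)$, each of its points is the average of $2^k$ explicit points that are feasible to any prescribed tolerance. Averaging a polynomial over these points does not raise its degree (Theorem 5).
2. For rational data, an $\alpha$-approximation algorithm for maximizing the absolute value of a degree-$D$ polynomial over a ball yields an $O_{k,D}(\alpha)$-approximation algorithm over $V$ (Theorem 11). Its output is exactly feasible. Since the ball is a special case, the two problems have the same approximability up to a constant factor and a constant shift in dimension.

Section 2 reviews the known results that we use. Section 3 develops the scheme. Section 4 applies it to problems with many convex constraints and proves a lower bound for models with few constraints. Section 5 concludes.

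**Notation.** The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\mathbf 1$ is the all-ones vector. We write $\|f\|_S=\max_S|f|$ and $V_\varepsilon=\{x:g_j(x)\le\varepsilon\text{ for all }j\}$. The Moore–Penrose inverse of $X$ is $X^+$. A count is *bounded* if it has an upper bound depending only on $k$. Polynomials are encoded densely, and "poly" denotes a polynomial in the input size that may depend on $k$ and $D$.

## 2 Preliminary

### 2.1 Polynomially solvable cases

Barvinok (1993) showed that a fixed number of homogeneous quadratic equations can be tested for a nontrivial solution in polynomial time. Bienstock (2016) used this to solve $(\mathrm P_k)$ with $D=2$ to any accuracy. We need the following form of Theorem 1.2 and Remark 1.3 of Grigoriev and Pasechnik (2005), obtained by adding squared slack variables.

**Theorem 2** *For fixed $k$, one can decide in polynomial time whether $k$ rational quadratic inequalities have a common solution, and compute one if they do. The solution has real algebraic coordinates, which can be approximated in time polynomial in the number of digits.*

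We also use standard consequences of cylindrical decomposition in fixed dimension.

**Theorem 3** (see Basu et al. 2006) *Fix the number of variables.*

*(a) Given nonzero rational polynomials, one can compute in polynomial time a rational point in each connected component of the set where none of them vanishes.*

*(b) A nonzero real number defined by a first-order formula of size $L$ with rational coefficients has absolute value at least $2^{-L^{O(1)}}$.*

*(c) Any $s$ real polynomials of degree at most $d$ realize at most $(sd+2)^{O(1)}$ sign patterns.*

### 2.2 Approximation approaches

A convex body defined by $m$ convex quadratic inequalities lies between two concentric Dikin ellipsoids. Their ratio is $O(m)$ in general (Fu et al. 1998; Zhang and Xia 2022) and $\sqrt m$ in the homogeneous case (Henrion et al. 2001). Such a sandwich controls objectives of any degree. Indeed, Chebyshev's inequality on lines through the origin gives, for $\deg f\le D$ and $\rho\ge1$,

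$$
\|f\|_{\rho\mathbb B}\le2^{D-1}\rho^D\|f\|_{\mathbb B}.\tag{1}
$$

For homogeneous quadratic programs, semidefinite relaxation gives the ratio $\Omega(1/\log m)$ when at most one constraint is indefinite (Nemirovski et al. 1999; He et al. 2008). With several indefinite constraints its gap is unbounded (He et al. 2008).

For higher degrees, He et al. (2010, 2015) treated spheres, intersections of concentric ellipsoids and general convex sets by multilinear relaxation. As in that work, a point $x\in V$ has *relative ratio* $\tau$ if

$$
p(x)-\min_Vp\ \ge\ \tau\,\bigl(\max_Vp-\min_Vp\bigr).
$$

A *ball algorithm with factor $\alpha$* takes a rational polynomial $f$ of degree at most $D$ and returns a rational $h\in\mathbb B$ with $|f(h)|\ge\|f\|_{\mathbb B}/\alpha$.

**Theorem 4** (So 2011) *For fixed $D\ge3$ there is a deterministic polynomial-time ball algorithm in $\mathbb R^N$ with factor $O((N/\log N)^{(D-2)/2})$.*

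So proves this factor for multilinear forms on products of spheres. To obtain the statement above, apply his algorithm and polarization to each homogeneous part $f_i$ of $f$, treating degrees at most two by linear algebra. Interpolation then shows that $\max_{0\le s\le D}|f(sh/D)|$, over integers $s$, is at least a constant times $|f_i(h)|$.

## 3 Ellipsoidal approximation scheme

We first turn the inequalities into equations. Fix $\varepsilon>0$, and put $R=4k^3$ and $N=n+k(R+1)$. For $u=(x,w_1,\dots,w_k)\in\mathbb R^N$ with $w_j\in\mathbb R^{R+1}$, define

$$
q_j(u)=g_j(x)+|w_j|^2-\varepsilon=u^TQ_ju+2c_j^Tu+q_j(0),
$$

with $Q_j$ symmetric. The set $Z=\{u:q(u)=0\}$ projects onto $V_\varepsilon$. A *lifted point* is a point of $Z$ whose $x$-part lies in $V$. All its blocks $w_j$ are nonzero. We regard $p$ as a polynomial in $u$.

Write $Q(h,h')=(h^TQ_jh')_{j\le k}$ and $Q(h)=Q(h,h)$. For $\lambda\in\mathbb R^k$, let $Q_\lambda=\sum_j\lambda_jQ_j$ and $Q_\lambda(h)=h^TQ_\lambda h$. If $q'$ denotes the Jacobian, then

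$$
q(u+h)=q(u)+q'(u)h+Q(h).
$$

A *frame* consists of vectors $u_0,z_1,\dots,z_k\in\mathbb R^N$ and an $N\times N$ matrix $E$, such that the $k\times k$ matrix $\Gamma=[Q(z_1),\dots,Q(z_k)]$ is invertible. It determines

$$
\sigma(h)=-\Gamma^{-1}q(u_0+Eh),\qquad
u_s(h)=u_0+Eh+\sum_{j=1}^ks_j\sqrt{\sigma_j(h)}\,z_j,\quad s\in\{\pm1\}^k.\tag{2}
$$

The frame is a *chart* if $\sigma(0)=\mathbf 1$ and

$$
|\sigma(h)-\mathbf 1|\le\tfrac12,\qquad u_s(h)\in Z\qquad\text{for all }h\in\mathbb B\text{ and all }s.
$$

It *covers* a point $y$ *with ratio* $\rho$ if $y\in u_0+\rho E\mathbb B$.

**Example 1** The unit sphere shows the idea without slack variables. For a unit vector $z$ in the plane of the first two coordinates, let $E=\frac12(I-zz^T)$. For $h\in\mathbb B$, both points $Eh\pm\sqrt{1-|Eh|^2}\,z$ lie on the sphere. Every unit vector is orthogonal to some such $z$ and then belongs to $2E\mathbb B$. Hence a one-parameter family of charts covers the sphere with ratio $2$.

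To obtain an algorithm, we need charts that depend on few parameters. Call $I$, $\Delta=\operatorname{diag}(1,\dots,N)$, $\mathbf 1$, the $Q_j$ and the $c_j$ the *generators*. An *expression* is a formula built from generators and real scalar parameters by addition, multiplication, transposition and inversion.

A matrix or vector is *$\ell$-simple* if it is a limit of values of an expression with at most $\ell$ symbols. It is *simple* if it is $\ell$-simple for a bounded $\ell$. In particular, every real scalar is simple. A subspace is simple if its orthogonal projector is.

**Theorem 5** *Let $\rho_k=2700k^9$. Under Assumption 1, for every $\varepsilon>0$ and every lifted point $y$ there are simple vectors $u_0,z_1,\dots,z_k$ and a simple matrix $G\succeq0$ with the following property. For every square $E$ with $EE^T=G$, they form a chart that covers $y$ with ratio $\rho_k$.*

Neither the ratio nor the length of the expressions depends on $n$, $\varepsilon$ or the data. Sections 3.1–3.3 prove the theorem, and Section 3.4 gives the algorithm.

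### 3.1 Simple matrices and simple solutions

The two lemmas of this subsection hold in any dimension and for any bounded list of generators containing $I$, $\Delta$ and $\mathbf 1$. Up to the names of parameters, there are finitely many expressions of a given length. Therefore the $\ell$-simple matrices of a given shape form a closed set.

**Lemma 6**

*(a) Sums, products, transposes and Moore–Penrose inverses of simple matrices are simple. So are kernels of simple matrices, and orthogonal complements and intersections of boundedly many simple subspaces.*

*(b) Every vector in a simple subspace of bounded dimension is simple.*

*(c) If a simple symmetric matrix has a bounded number of negative eigenvalues, then the orthogonal complement of its negative eigenvectors is simple.*

*Proof* For (a), use continuity, closedness and the identity $X^+=\lim_{\gamma\downarrow0}(X^TX+\gamma I)^{-1}X^T$. The projector onto $\ker X$ is $I-X^+X$. An intersection of subspaces is the kernel of the sum of the complementary projectors.

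For (b), the vectors $(\Delta+tI)^{-1}\mathbf 1$ with $t>0$ span the whole space, because Cauchy matrices are nonsingular. Their projections onto the subspace therefore contain a basis of it.

For (c), each eigenspace $\ker(X-\theta I)$ is simple by (a). □

The next lemma adapts the deformation argument of Barvinok (1993) and Grigoriev and Pasechnik (2005).

**Lemma 7** *Let $f_1,\dots,f_r$ be boundedly many polynomials of degree at most two, with simple coefficient matrices and vectors. For every point $u^*$ there is a simple point $u$ with $f_j(u)=f_j(u^*)$ for all $j$.*

*Proof* Put $f_0(u)=|u|^2$. For $0\le j\le r$, let $F_j$ be the symmetric matrix of the quadratic part of $f_j$, and let $f_j^\gamma(u)=f_j(u)+\gamma u^T\Delta^ju$.

Consider the points $(\beta:\gamma)$ of the complex projective line for which $\sum_j\lambda_j(\beta F_j+\gamma\Delta^j)$ has corank greater than $r$ for some complex $\lambda\ne0$. They form a Zariski closed set, being the projection of a closed subset of $\mathbb P^r\times\mathbb P^1$. This set omits $(0:1)$, since a nonzero polynomial of degree at most $r$ has at most $r$ roots. Hence it is finite.

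Take a small $\gamma>0$ with $(1:\gamma)$ outside this set. Minimize $f_0^\gamma=(1+\gamma)|u|^2$ subject to $f_j^\gamma(u)=f_j^\gamma(u^*)$ for $1\le j\le r$. At a minimizer $u_\gamma$, the gradients of $f_0^\gamma,\dots,f_r^\gamma$ are linearly dependent. This gives an equation $Xu_\gamma=c$, where $X$ and $c$ are simple and $\dim\ker X\le r$. By Lemma 6, $u_\gamma\in X^+c+\ker X$ is simple, uniformly in $\gamma$.

Since $|u_\gamma|\le|u^*|$, these points have a limit point as $\gamma\to0$. It has the required properties. □

### 3.2 Locating a feasible point in an ellipsoid

Define

$$
\mathcal C_0=\{\lambda\in\mathbb R^k:Q_\lambda\text{ has at most }R\text{ negative eigenvalues}\},\qquad\mathcal C=\operatorname{conv}\mathcal C_0,
$$

and let $\mathcal D$ be the dual cone of $\mathcal C$.

Each block $w_j$ has $R+1$ coordinates, so the closed cone $\mathcal C_0$ lies in $\mathbb R^k_+$. Every element of $\mathcal C$ is a sum of $k$ elements of $\mathcal C_0$. Thus $\mathcal C$ is closed and pointed, and $Q_\lambda$ has at most $kR$ negative eigenvalues for $\lambda\in\mathcal C$. By Assumption 1, $Q_\mu\succ0$ for $\mu=(1,t,\dots,t)$ with small $t>0$. Hence both $\mathcal C$ and $\mathcal D$ are pointed and have interior points.

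Write $\lambda\le_{\mathcal C}\mu$ if $\mu-\lambda\in\mathcal C$. Lemma 6(c) gives

$$
\lambda\le_{\mathcal C}\mu\ \Longrightarrow\ Q_\lambda\preceq Q_\mu\text{ on a simple subspace of codimension at most }kR.\tag{3}
$$

This subspace contains all vectors $(0,w)$, because the negative eigenvectors of $Q_{\mu-\lambda}$ have zero $w$-part.

The following is a version of Agrachev's index criterion for solvability (see Agrachev and Sachkov 2004, Chapter 20).

**Lemma 8** *If $a\in\mathcal D$, then every subspace $W$ of codimension at most $R-k$ contains a vector $z$ with $Q(z)=a$.*

*Proof* Some $Q_\mu$ is positive definite, so $|Q(z)-a|^2$ has a minimizer $z$ on $W$. Put $\lambda=Q(z)-a$. Scaling $z$ shows that $\lambda^TQ(z)=0$.

If $h\in W$ and $Q(z,h)=0$, then $|\lambda+t^2Q(h)|\ge|\lambda|$ for all $t$, so $Q_\lambda(h)\ge0$. These $h$ form a subspace of codimension at most $R$, and hence $\lambda\in\mathcal C_0$. It follows that $0\le\lambda^Ta=-|\lambda|^2$. □

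A compact set spanning $\mathbb R^k$ contains a basis in which all its elements have coordinates in $[-1,1]$. This is Auerbach's construction: choose a basis of largest absolute determinant. We call such a basis a *spanner*.

For $a\in\operatorname{int}\mathcal D$, define

$$
\Sigma_a=\{\lambda\in\mathcal C:\lambda^Ta=1\},\qquad|e|_a=\max_{\lambda\in\Sigma_a}|\lambda^Te|.
$$

If $|e|_a\le t$, then $ta\pm e\in\mathcal D$. If $b\in a+\mathcal D$, then $|e|_b\le|e|_a$.

The next lemma is the main step. It plays the role of the analytic center, which is unavailable because different multipliers are convex on different subspaces.

**Lemma 9** *For every lifted point $y$ there are a simple subspace $U$, a simple symmetric matrix $H$ that is positive definite on $U$, a simple point $v$ and a point $y'$ with the following properties. Here $|h|_H=(h^THh)^{1/2}$.*

*(a) Both $y$ and $y'$ lie in $v+U$, and $|y-v|_H,\ |y'-v|_H\le9k^3$.*

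*(b) The vector $b=-q(y')$ lies in $\operatorname{int}\mathcal D$, and $|Q(h)|_b\le k|h|_H^2$ for all $h\in U$.*

*Proof* Put $J=-q'(y)$, so that $-q(y+d)=Jd-Q(d)$. Choose $\mu_0$ with $Q_{\mu_0}\succ0$, and scale it down until

$$
\mu_0^TJh\le Q_{\mu_0}(h)^{1/2}\qquad\text{for all }h.\tag{4}
$$

*Step 1: an ellipsoid for each multiplier.* Let $\mu\in\mu_0+\mathcal C\subset\operatorname{int}\mathcal C$. Let $a(\mu)$ be the sum of the vectors of a spanner of $\{a\in\mathcal D:\mu^Ta=1\}$. Then $a(\mu)\in\operatorname{int}\mathcal D$. For $\lambda\in\mathcal C$ and $a$ in that set, we have $\lambda^Ta\le\lambda^Ta(\mu)$. Therefore

$$
\mu^Ta(\mu)=k,\qquad\lambda\le_{\mathcal C}\bigl(\lambda^Ta(\mu)\bigr)\mu\quad\text{for }\lambda\in\mathcal C.\tag{5}
$$

Take a spanner $\lambda^1,\dots,\lambda^k$ of $\Sigma_{a(\mu)}$. By (3) and (5), there is a simple subspace $U_\mu$ of bounded codimension, containing all vectors $(0,w)$, on which $0\preceq Q_{\lambda^j}\preceq Q_\mu$ for all $j$ and $Q_{\mu_0}\preceq Q_\mu$. Thus $Q_\mu$ is positive definite on $U_\mu$, and

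$$
|Q(h)|_{a(\mu)}\le kQ_\mu(h)\qquad\text{for }h\in U_\mu.\tag{6}
$$

*Step 2: an alternative.* Call $\mu$ *good* if some $d\in U_\mu$ satisfies

$$
Q_\mu(d)\le1,\qquad Jd\in(k+1)a(\mu)+\mathcal D.\tag{7}
$$

If $\mu$ is not good, separation of convex sets gives $\lambda(\mu)\in\Sigma_{a(\mu)}$ with

$$
\lambda(\mu)^TJh\le(k+1)Q_\mu(h)^{1/2}\qquad\text{for }h\in U_\mu.\tag{8}
$$

If $\mu$ is good, put $\lambda(\mu)=0$. Then (8) holds in both cases.

*Step 3: a fixed point.* Let $w$ be the slack part of $y$, and let $\omega=(|w_j|^2)_{j\le k}$. All entries of $\omega$ are positive. Taking $h=-(0,w)$ in (8) gives

$$
2\lambda(\mu)^T\omega\le(k+1)(\mu^T\omega)^{1/2}.
$$

So, for large $\beta$, the map $\mu\mapsto\mu_0+3k^2\lambda(\mu)$ sends the compact convex set $\mathcal M=\{\mu\in\mu_0+\mathcal C:\mu^T\omega\le\beta\}$ into itself.

This map need not be continuous. Cover $\mathcal M$ by finitely many open sets

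$$
\{\mu:\ 2\mu-\nu_i\in\operatorname{int}\mathcal C,\ \ 2\nu_i-\mu\in\operatorname{int}\mathcal C\},\qquad\nu_i\in\mathcal M,
$$

and take a subordinate partition of unity $(\theta_i)$. Brouwer's theorem, applied to the averaged map, gives $\mu\in\mathcal M$ with

$$
\mu=\mu_0+3k^2\sum_i\theta_i(\mu)\lambda(\nu_i).\tag{9}
$$

Keep only the indices with $\theta_i(\mu)>0$. For these, $\mu\le_{\mathcal C}2\nu_i$ and $\nu_i\le_{\mathcal C}2\mu$.

At least one of these $\nu_i$ is good. Indeed, (5) gives $\lambda(\nu_i)\le_{\mathcal C}2(\lambda(\nu_i)^Ta(\mu))\nu_i$. If $\nu_i$ is not good, pairing this with $a(\nu_i)$ yields $\lambda(\nu_i)^Ta(\mu)\ge1/(2k)$. If none were good, pairing (9) with $a(\mu)$ would give $k\ge3k/2$.

Let $\nu$ be a good one, with $d$ as in (7). Set $U=U_\nu$, $H=Q_\nu$ and $y'=y+d$. By (6) and (7), $b=Jd-Q(d)\in a(\nu)+\mathcal D$. Together with (6), this proves (b).

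*Step 4: the center.* By Carathéodory's theorem, the convex combination in (9) can be rewritten using at most $k+1$ of its indices. By (3), there is a simple subspace $W$ of bounded codimension, contained in $U$ and in these $U_{\nu_i}$, on which

$$
Q_{\mu_0}\preceq Q_\mu,\qquad Q_\nu\preceq2Q_\mu,\qquad Q_{\nu_i}\preceq2Q_\mu.
$$

For $h\in W$, relations (4), (8) and (9) give

$$
\mu^TJh\le\bigl(1+3\sqrt2\,k^2(k+1)\bigr)Q_\mu(h)^{1/2}\le10k^3Q_\mu(h)^{1/2}.\tag{10}
$$

Let $v$ minimize the strictly convex restriction of $\mu^Tq$ to $y+W$. Let $\Pi$ be the projector onto $W$ and put $y_0=(I-\Pi)y$. Then

$$
v=y_0-(\Pi Q_\mu\Pi)^+\Bigl(Q_\mu y_0+\sum_j\mu_jc_j\Bigr).
$$

The vector $y_0$ is simple by Lemma 6(b), so $v$ is simple.

Optimality of $v$ gives $\mu^TJ(v-y)=2Q_\mu(y-v)$. By (10), $Q_\mu(y-v)^{1/2}\le5k^3$, and hence $|y-v|_H\le5\sqrt2\,k^3$. Since $|d|_H\le1$, part (a) follows. □

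### 3.3 Construction of the charts

*Proof of Theorem 5* Take $U,H,v,y'$ and $b$ from Lemma 9.

*The matrix $\Gamma$.* Let $f_1,\dots,f_k$ be the basis dual to a spanner of $\Sigma_b$. Then $\sum_jf_j=b$ and $|f_j|_b\le1$. Hence the vectors $a_j=(b+f_j)/(k+1)$ lie in $\mathcal D$ and sum to $b$. Put $\Gamma=[a_1,\dots,a_k]$.

The coordinates of a vector $e$ in the basis $(f_j)$ are at most $|e|_b$ in absolute value. Multiplying them by $(k+1)I-\mathbf 1\mathbf 1^T$ gives its coordinates with respect to $(a_j)$. Thus $\Gamma$ is invertible and $|\Gamma^{-1}e|\le(k+1)\sqrt k\,|e|_b$. By Lemma 9(b),

$$
|\Gamma^{-1}Q(h)|\le2k^3|h|_H^2\qquad\text{for }h\in U.\tag{11}
$$

*The vectors $z_j$.* We choose $k$ groups of $2k+1$ simple vectors, one vector at a time. A vector $z$ in group $j$ must satisfy $Q(z)=a_j$, and $Q(z,z')=0$ for every earlier vector $z'$. There are at most $k^2(2k+1)\le R-k$ linear conditions. Lemma 8 gives a solution, and Lemma 7 gives a simple one. Such orthogonal families are familiar from higher-rank numerical ranges (Li and Poon 2011).

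Some linear combination $z_j$ of group $j$, whose squared coefficients sum to one, satisfies the $2k$ linear equations $q'(y)z_j=q'(y')z_j=0$. The $z_j$ are simple, $Q(z_j)=a_j$, and $Q(z_i,z_j)=0$ for $i\ne j$.

The affine space

$$
F=\{u\in v+U:\ q'(u)z_j=0\text{ for all }j\}
$$

contains $y$ and $y'$. Its direction space $U_0=\{h\in U:Q(h,z_j)=0\text{ for all }j\}$ is simple. For $u\in F$,

$$
q\Bigl(u+\sum_jt_jz_j\Bigr)=q(u)+\sum_jt_j^2a_j.\tag{12}
$$

*The center $u_0$.* Apply Lemma 7 at $y'$ to the following functions: the $q_j$, the entries of $q'(u)z_j$, the squared distance from $u$ to $v+U$, and $(u-v)^TH(u-v)$. We obtain a simple $u_0\in F$ with $q(u_0)=-b$ and $|u_0-v|_H\le9k^3$. In particular, $|y-u_0|_H\le18k^3$.

*The ellipsoid.* Put $Y=-\Gamma^{-1}q'(u_0)$. Then

$$
-\Gamma^{-1}q(u_0+h)=\mathbf 1+Yh-\Gamma^{-1}Q(h).\tag{13}
$$

Let $K=16Y^TY+8k^3H$, let $\Pi_0$ be the projector onto $U_0$, and set $G=(\Pi_0K\Pi_0)^+$. The matrix $G$ is simple. If $EE^T=G$, then

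$$
E\mathbb B=\{h\in U_0:h^TKh\le1\}.
$$

On this set $|Yh|\le1/4$, and (11) gives $|\Gamma^{-1}Q(h)|\le1/4$. By (12) and (13), the frame is a chart.

Finally, take $h=y-u_0\in U_0$. By (11), $|\Gamma^{-1}Q(h)|\le648k^9$. The left side of (13) vanishes, so $|Yh|\le649k^9$. Therefore

$$
(h^TKh)^{1/2}\le2596k^9+18\sqrt8\,k^{9/2}\le\rho_k,
$$

and the chart covers $y$ with ratio $\rho_k$. □

### 3.4 The approximation algorithm

Given a frame and a polynomial $f$ on $\mathbb R^N$, define

$$
\bar f(h)=2^{-k}\sum_{s\in\{\pm1\}^k}f(u_s(h)).
$$

Odd powers of the square roots in (2) cancel, and each $\sigma_j$ is quadratic. Thus $\bar f$ is a polynomial on all of $\mathbb R^N$ with $\deg\bar f\le\deg f$.

Suppose that the frame covers $y\in Z$ with ratio $\rho\ge1$, say $y=u_0+Eh_y$ with $|h_y|\le\rho$. Then $\sigma(h_y)=0$, so $\bar p(h_y)=p(y)$. By (1),

$$
|p(y)|\le2^{D-1}\rho^D\|\bar p\|_{\mathbb B}.\tag{14}
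$$

Feasibility is measured by $\varphi=\overline{|q|^2}$, which vanishes identically for a chart. For any frame, if $\sigma(h)\ge0$ and $\varphi(h)\le2^{-k}\varepsilon^2$, then the $x$-part of every $u_s(h)$ lies in $V_{2\varepsilon}$.

Let $M$ be the number of monomials of degree at most $\max\{D,4\}$ in $N$ variables. There is an integer $C=C(D)$ such that every coefficient of a polynomial $f$ of that degree is at most $C\|f\|_{\mathbb B}$ in absolute value. To see this, restrict $f$ to the variables occurring in the monomial.

**Candidates.** Consider the boundedly many tuples $(u_0,z_1,\dots,z_k,X)$ of expressions of the length required in Theorem 5. Put $G=\theta_1(X+X^T)+\theta_2I$, with two new parameters. Let $\theta$ collect all the parameters.

Call $\theta$ *admissible* if the expressions are defined, $G\succ0$ and $\Gamma$ is invertible. In that case, let $E$ be the Cholesky factor of $G$, and call the resulting frame a *candidate*. Cholesky factors of a convergent sequence of matrices have a convergent subsequence. So Theorem 5 shows that every lifted point is covered, with ratio $\rho_k$, by a chart that is a limit of candidates from one tuple.

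An expression has boundedly many operations and parameters. Its entries are therefore rational functions of polynomial degree, and for rational data they can be computed in polynomial time.

Write $E=E_0\Lambda^{1/2}$, where $E_0$ is unit lower triangular and $\Lambda$ is diagonal. Their entries are ratios of minors of $G$. The coefficient of $h^\beta$ in any of $\sigma_1,\dots,\sigma_k,\varphi,\bar p$ has the form

$$
r(\theta)\prod_i\Lambda_{ii}(\theta)^{\beta_i/2},\tag{15}
$$

where $r$ is a rational function computable in polynomial time. Both the sign and the square of (15) are thus given by rational functions. This remains true if $\varepsilon$ is treated as another variable.

**Lemma 10** *Suppose that the data are rational and Assumption 1 holds.*

*(a) Given a rational $\delta\in(0,1)$ as part of the input, one can choose $\varepsilon\ge2^{-\mathrm{poly}}$ so that every point of $V_\varepsilon$ is within distance $\delta$ of $V$.*

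*(b) Either $\|p\|_V=0$ or $\|p\|_V\ge2^{-\mathrm{poly}}$.*

*Proof* (a) The set $V_1$ lies in a ball of radius $2^{\mathrm{poly}}$ about the origin. Let $c\in(\delta/n)\mathbb Z^n$ be within distance one of that ball, and suppose that $\operatorname{dist}(c,V)>\delta/2$. Then

$$
m_c=\min_x\ \max\bigl\{g_1(x),\dots,g_k(x),\ |x-c|^2-\delta^2/4\bigr\}>0.
$$

Apply Lemma 7 in $\mathbb R^n$, with $c$ and the coefficients of the $g_j$ among the generators. It shows that $m_c$ is also the infimum over the values of boundedly many expressions. Theorem 3(b) gives $m_c\ge2^{-\mathrm{poly}}$, uniformly in $c$.

Choose $\varepsilon<1$ below this bound. Any $x\in V_\varepsilon$ is within $\delta/2$ of a grid point $c$, and the maximum above is then at most $\varepsilon$ at $x$. Hence $\operatorname{dist}(c,V)\le\delta/2$.

(b) Suppose that $\|p\|_V>0$. Let $\psi$ be the supremum of all $t\ge0$ such that, for every $\varepsilon\in(0,1)$, some candidate satisfies the following conditions on the absolute values of coefficients:

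- all those of $\sigma_j-1$ are at most $1/M$, for every $j$;
- all those of $\varphi$ are at most $2^{-k}\varepsilon^2/M$;
- at least one of those of $\bar p$ is at least $t$.

Such a candidate produces points of $V_{2\varepsilon}$ for all $h\in\mathbb B$, so $t\le C\|p\|_{V_{2\varepsilon}}$. Letting $\varepsilon\to0$ gives $\psi\le C\|p\|_V$.

Conversely, take a chart from Theorem 5 covering a lifted maximizer of $|p|$, and replace $E$ by $E/(CM)$. Since $\sigma(0)=\mathbf 1$, the first two conditions now hold strictly. By (14) with ratio $CM\rho_k$, the largest coefficient of $\bar p$ has a positive lower bound independent of $\varepsilon$. Passing to nearby candidates shows that $\psi>0$.

The number $\psi$ is defined by a formula of polynomial size with boundedly many variables. Theorem 3(b) completes the proof. □

We now fix the accuracies. By running a known ball algorithm as well, we may assume $\alpha\le N^{O(1)}$. Let $\kappa$ be the lower bound in Lemma 10(b), and put

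$$
\zeta=\frac{\kappa}{10(2\rho_k)^D\alpha}.
$$

Choose $\delta$ so that moving a point of $V_1$ by at most $3\delta$ changes $p$ by at most $\zeta$. Choose $\varepsilon\le1/2$ so that $V_{2\varepsilon}$ is within $\delta$ of $V$. Put $\xi=\min\{1/10,\ \zeta,\ 2^{-k}\varepsilon^2\}$. All these numbers can be taken rational and of polynomial size.

The *thresholds* are the numbers

$$
\frac{\xi}{M}\Bigl(1+\frac1{4CM}\Bigr)^i,\qquad i=0,1,2,\dots,
$$

continued until they exceed an a priori bound $2^{\mathrm{poly}}$ on $C\max\{2,\|p\|_{V_1}\}$. There are polynomially many.

---

**Algorithm 1** Ellipsoidal Approximation Algorithm for $(\mathrm P_k)$

**Input:** rational data of $(\mathrm P_k)$ and a ball algorithm.

(a) For each tuple of expressions, list the rational functions that determine admissibility, the signs of the coefficients (15), and the comparisons of their squares with the squared thresholds. Apply Theorem 3(a) to the nonzero numerators and denominators.

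(b) For each admissible sample, run the ball algorithm on a rational polynomial within $\zeta$ of $\bar p$ on $\mathbb B$. Let $h$ be its output.

(c) Approximate the $x$-part of each $u_s(h)$ within $\delta$, replacing any negative $\sigma_j(h)$ by zero. Use Theorem 2 to look for a point of $V$ within $2\delta$ of the approximation.

**Output:** a point found in (c) whose value of $|p|$ is largest, up to $\zeta$.

---

**Theorem 11** *Fix $k$ and $D$, and suppose that the data are rational and Assumption 1 holds. Given a ball algorithm with factor $\alpha$ in dimension $N=n+k(4k^3+1)$, Algorithm 1 makes polynomially many calls to it and otherwise runs in deterministic polynomial time. It returns an algebraic point $x\in V$ with*

$$
|p(x)|\ \ge\ \frac{\max_V|p|}{(2\rho_k)^D\,\alpha}.
$$

*Proof* The time bound follows from Theorems 2 and 3(a).

Let $y$ be a lifted maximizer of $|p|$ on $V$. Take a chart that covers $y$ with ratio $\rho_k$ and is a limit of candidates from one tuple. Admissibility is an open condition, so we may assume that these candidates avoid the zeros of the polynomials in step (a). Passing to a subsequence, we may also assume that they lie in a single connected component. The sample from this component is admissible.

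Let $f$ be one of $\sigma_1,\dots,\sigma_k,\varphi,\bar p$ for the chart, and let $\tilde f$ be the corresponding polynomial for the sample. Corresponding coefficients have the same weak sign. Their absolute values lie in a common closed interval between consecutive thresholds, or in $[0,\xi/M]$. Hence they differ by at most $\|f\|_{\mathbb B}/(4M)+\xi/M$, and

$$
\|\tilde f-f\|_{\mathbb B}\le\tfrac14\|f\|_{\mathbb B}+\xi.\tag{16}
$$

On $\mathbb B$ this gives $\tilde\sigma_j\ge\frac12-\frac38-\frac1{10}>0$ and $\tilde\varphi\le2^{-k}\varepsilon^2$. So all $2^k$ points produced by this sample have their $x$-parts in $V_{2\varepsilon}$. For each of them, step (c) finds a point of $V$ within distance $3\delta$.

At one of the $2^k$ points, $|p|$ is at least the absolute value of the average of $p$. The additive errors are at most $\zeta$ from (16), $2\zeta$ from step (b), $\zeta$ from step (c) and $\zeta$ from the final comparison. Using (14), we obtain

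$$
|p(x)|\ \ge\ \frac{3\|\bar p\|_{\mathbb B}}{4\alpha}-5\zeta\ \ge\ \frac{3\|p\|_V-\kappa}{2(2\rho_k)^D\alpha}.
$$

If $\|p\|_V>0$, then $\kappa\le\|p\|_V$ and the claim follows. If $\|p\|_V=0$, any feasible point satisfies it. □

**Corollary 12** *Fix $k$ and $D\ge3$. For rational data satisfying Assumption 1, one can compute in deterministic polynomial time a feasible point of $(\mathrm P_k)$ with relative ratio*

$$
\Omega\bigl((\log n/n)^{(D-2)/2}\bigr).
$$

*The implied constant depends only on $k$ and $D$. One can also decide in polynomial time whether $p$ vanishes identically on $V$.*

*Proof* Use the ball algorithm of Theorem 4, and put $\beta=(2\rho_k)^D\alpha$ and $r=\max_Vp-\min_Vp$. Apply Lemma 10(b) to $p(x)-p(x')$ on $V\times V$, with the redundant strictly convex constraint $g_1(x)+g_1(x')\le0$. It shows that $r=0$ or $r\ge r_0=2^{-\mathrm{poly}}$.

Find $x^1\in V$ by Theorem 2, and a rational $t$ with $|t-p(x^1)|\le r_0/(4\beta)$. Theorem 11 applied to $p-t$ gives $x^2\in V$ with $|p(x^2)-t|\ge r/(2\beta)$. If $r>0$, then $|p(x^2)-p(x^1)|\ge r/(4\beta)$, so the better of the two points has relative ratio $1/(4\beta)$. If $r=0$, both are optimal.

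For the last statement, the output of Theorem 11 satisfies $p(x)=0$ if $p$ vanishes on $V$, and $|p(x)|\ge\kappa/\beta$ otherwise. These cases can be distinguished with polynomially many digits. □

## 4 Problems with many convex constraints

### 4.1 Homogeneous objectives of higher degree

Consider the feasible set studied by Xu et al. (2023),

$$
\Omega_{m,k}=\{x\in\mathbb R^n:\ x^TA_ix\le1\ (i\le m),\quad x^TB_jx\le1\ (j\le k)\},
$$

where $A_i\succeq0$, $\sum_iA_i\succ0$, and the $B_j$ are arbitrary symmetric matrices. Their partial ellipsoidal approximation can now be used for objectives of any fixed degree.

**Corollary 13** *Fix $k$ and $D\ge3$. For rational data and a homogeneous $p$ of degree $D$, one can compute in deterministic polynomial time a point $x\in\Omega_{m,k}$ with*

$$
|p(x)|\ \ge\ c_{k,D}\,m^{-D/2}\Bigl(\frac{\log n}{n}\Bigr)^{(D-2)/2}\max_{\Omega_{m,k}}|p|,
$$

*where $c_{k,D}>0$. For odd $D$, the same bound holds without the absolute values.*

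*Proof* Let $V$ be defined by $x^T(\sum_iA_i)x\le1$ and the $k$ constraints $x^TB_jx\le1$. As in Xu et al. (2023), $V\subseteq\Omega_{m,k}\subseteq\sqrt m\,V$. Apply Theorems 4 and 11 to $V$ and use homogeneity. For odd $D$, replace $x$ by $-x$ if necessary. □

**Remark 1** For $k=0$, He et al. (2010) obtain a polylogarithmic dependence on $m$ by a randomized algorithm. Corollary 13 does not improve that case. Its contribution is to allow indefinite constraints.

### 4.2 A lower bound for models with few constraints

Xu et al. (2023) divide the $m$ convex constraints into $k$ groups and obtain a model with squared dilation factor $\lceil m/k\rceil$. One might hope to do better by allowing indefinite constraints and auxiliary variables in the model. Theorem 5 shows that the order in $m$ cannot be improved for fixed $k$, already for the constraints $x_i^2\le1$.

**Theorem 14** *For each $k$ there is a constant $\gamma_k$ with the following property. Let $V\subseteq\mathbb R^n$ be defined by $k$ arbitrary real quadratic inequalities. Let $P:\mathbb R^n\to\mathbb R^m$ be affine, with $m\ge2$. If*

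$$
[-1,1]^m\subseteq P(V)\subseteq[-\vartheta,\vartheta]^m,
$$

*then*

$$
\vartheta^2\ \ge\ \frac{m}{342\,\rho_{k+1}^2\,n^{\gamma_k/m}}.
$$

*In particular, $\vartheta^2=\Omega(m)$ if $k$ is fixed and $n\le2^{O(m)}$.*

*Proof* We have $n\ge m$ and $\vartheta\ge1$, and we may assume $\vartheta\le m$. Intersect $V$ with a ball so large that its image still has volume at least one. Call the intersection $V$ again. It is defined by $k+1$ constraints and satisfies Assumption 1. By compactness, there is $\varepsilon>0$ with $P(V_\varepsilon)\subseteq[-2\vartheta,2\vartheta]^m$.

Extend $P$ to the lifted space by ignoring the slack variables. Let $P_0$ be its linear part, and put $\rho=\rho_{k+1}$. For a chart from Theorem 5, set $c=P(u_0)$ and $S=P_0GP_0^T$. Averaging (2) over the signs shows that $u_0+E\mathbb B\subseteq\operatorname{conv}Z$. Hence

$$
|c_i|+\sqrt{S_{ii}}\le2\vartheta\qquad\text{for all }i.
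$$

The ellipsoids $c+\rho S^{1/2}\mathbb B$ cover $P(V)$.

The pairs $(c,S)$ are limits of values of boundedly many rational maps of degree $n^{O(1)}$ in boundedly many parameters. Compare their entries with the multiples of $1/m$ in $[-5m^2,5m^2]$. By Theorem 3(c), the charts fall into at most $n^\gamma$ classes, with $\gamma$ depending only on $k$, such that corresponding entries within a class differ by at most $1/m$.

Fix a representative $(c,S)$ of a class. Every other member $(c',S')$ satisfies $|c'-c|\le1$ and $S'\preceq S+I$. Thus all ellipsoids of the class lie in

$$
c+2\rho(S+I)^{1/2}\mathbb B.
$$

Hadamard's inequality gives $\det(S+I)\le(5\vartheta^2)^m$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Therefore

$$
1\le\operatorname{vol}P(V)\le n^\gamma\Bigl(\frac{40\pi e\,\rho^2\vartheta^2}{m}\Bigr)^{m/2}.
$$

Since $40\pi e<342$, the claim follows with $\gamma_k=2\gamma$. □

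## 5 Conclusion

We have extended ellipsoidal approximation to sets defined by a fixed number of quadratic inequalities, only one of which has to be strictly convex. A family of charts with boundedly many parameters takes the place of the Dikin ellipsoid, and its ratio is independent of the dimension and the data. For fixed degree, maximizing $|p|$ over such a set is therefore as approximable as over a ball, up to a constant factor.

The results are theoretical. The exponent of the running time grows quickly with $k$, and we have not optimized the ratio $2700k^9$. Its correct order in $k$ remains to be determined.

We also leave open whether the factor $m^{-D/2}$ in Corollary 13 can be made polylogarithmic for $D\ge3$. By Theorem 14, this cannot be achieved by finding a tighter geometric model with a fixed number of quadratic constraints and polynomially many variables.
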